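# ON MARGINAL INTEGRATION IN ADDITIVE REGRESSION OF GROWING DIMENSION WITH A HÖLDER DESIGN DENSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For twice continuously differentiable components and a Lipschitz design density, Lee (2004) proved that local linear marginal integration estimates an additive component at the rate $n^{-2/5}$ when there are $d\le4$ predictors. We determine the minimax pointwise rate for one component, up to logarithmic factors, for every $d$. The unknown design density is assumed to lie within constant factors of a product density, with all bounds and Euclidean Lipschitz constants free of $d$. For $d\asymp n^\delta$, the rate $n^{-2/5}$ is attainable if $\delta<26/35$ and unattainable if $\delta>26/35$. Four slower regimes follow. Uniform consistency is possible if $\delta<128/133$ and impossible if $\delta>128/133$. The upper bounds are obtained by integrating a bias-corrected additive smoother in place of the local linear one. The general result covers components with $s\ge2$ bounded derivatives and design densities of Hölder order $\gamma\in(0,1]$.

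*AMS 2020 subject classifications.* Primary 62G08; Secondary 62G20, 62C20.

*Keywords.* Additive model, marginal integration, growing dimension, higher-order bias correction, minimax rate.

## 1. INTRODUCTION

Let $(\boldsymbol X_i,Y_i)$, $1\le i\le n$, be a random sample from the additive model

$$Y=m(\boldsymbol X)+\varepsilon,\qquad m(\boldsymbol x)=m_0+\sum_{j=1}^dm_j(x_j),\qquad E(\varepsilon|\boldsymbol X)=0,\tag{1.1}$$

where $\boldsymbol X$ has an unknown density $f$ on $[0,1]^d$. We ask how accurately a single component $m_j$ can be estimated at a point, as a function of both $n$ and $d$.

Marginal integration (Linton and Nielsen, 1995) integrates the other variables out of a pilot estimator of $m$. Lee (2004) analyzed it for a local polynomial pilot of odd order $p$ and a Lipschitz $f$. That paper obtained a normal limit, valid up to the boundary, at the univariate rate for $d\le2(p+1)$. Any fixed $d$ can be handled by marginal integration under further smoothness conditions (Fan *et al.*, 1998; Hengartner and Sperlich, 2005), by smooth backfitting (Mammen *et al.*, 1999), or by two-stage methods (Horowitz and Mammen, 2004; Horowitz *et al.*, 2006).

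For growing $d$, Gregory *et al.* (2021) proved oracle properties under sparsity, and Ferrere *et al.* (2026) studied minimax estimation of the whole regression function. The work closest to ours is Wahl (2014), who bounded the $L_2$ risk for one component without sparsity, using sieves of dimension less than $n$. For twice differentiable components, the nuisance term in his Corollary 2 is negligible for $d$ up to about $n^{16/25}$. His Theorem 3 replaces that term by a product of two approximation errors, provided a density ratio is itself well approximated by the additive sieve. A product of this kind also underlies our first threshold. These results are sufficient conditions, and they leave the best possible rate open.

Here we keep Lee's smoothness conditions, require their constants to be free of $d$, and find the minimax rate for all $d$ up to logarithms. In the local linear case, Lee's boundary-valid bias formula and a normal limit with the oracle variance hold for $d\le n^\delta$ whenever $\delta<26/35$. No estimator retains the rate $n^{-2/5}$ for a larger exponent than $26/35$. Past that point we use sieves of dimension far above $n$ and corrections of increasing order, and we prove a matching lower bound for every order.

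The pilot has to change, because a $d$-variate window of width $n^{-1/5}$ is typically empty when $d>5$. Our pilot is additive. Thus, like Lee's Theorems 2.3 and 3.3 but unlike Theorems 2.1 and 2.2 of that paper, our results require (1.1).

## 2. MARGINAL INTEGRATION WITH A ONE-STEP SMOOTHER

Fix an integer $s=p+1\ge2$ and numbers $\gamma\in(0,1]$ and $L\ge2$. We write $|\cdot|$ for the Euclidean norm and $f_j$ for the density of $X_j$. The assumptions are as follows.

**(A1)** The kernel $K$ is a symmetric probability density, is Lipschitz on $\mathbb R$, and vanishes outside $[-1,1]$.

**(A2)** $f(\boldsymbol x)=g(\boldsymbol x)\prod_j\mu_j(x_j)$ for some probability densities $\mu_j$ on $[0,1]$. Each function $\varphi$ among $g,\mu_1,\ldots,\mu_d$ takes values in $[1/L,L]$ and satisfies $|\varphi(x)-\varphi(y)|\le L|x-y|^\gamma$.

**(A3)** $Em_j(X_j)=0$, and the derivatives of $m_j$ of orders $1,\ldots,s$ are continuous and bounded by $L$.

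**(A4)** $E(\varepsilon^2|\boldsymbol X)\le L$.

Let $\mathcal P_d$ be the class of laws satisfying (1.1) and (A2)–(A4). With $\mu_j\equiv1$ and $\gamma=1$, (A2) is Lee's design condition. For growing $d$ it is a real restriction, since it bounds the total dependence among the predictors. Wahl (2014) and Gregory *et al.* (2021) use geometric conditions instead. Our exponents refer to the class $\mathcal P_d$.

We construct the estimator for $d\le n^\delta$, with $\delta<1$ fixed and $n$ large. It depends on $s$ and $\gamma$. Put

$$n'=\lfloor n/\log^3n\rfloor,\qquad N=\lceil\log^2n\rceil,\qquad\omega=(\log n)^{-1/2}.$$

A *block* is a set of $n'$ observations not used elsewhere. From a first block, compute histograms $\hat f_j$ with $\lceil n^{1/(2\gamma+1)}\rceil$ equal bins. If a bin is empty, set all estimators to zero.

Let $\mathcal H$ be the space of bounded additive functions $u=\sum_ju_j(x_j)$ modulo constants, with

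$$[u,v]=\sum_j\operatorname{Cov}_{\hat f_j}(u_j,v_j),\qquad\|u\|^2=[u,u].$$

Define $\bar k$ by $\bar k^{s+\gamma}=n^{1/2+s/(2s+1)}$, and set

$$k_0=\lfloor\min(\bar k,n'/d)\rfloor,\qquad k_l=2^lk_0,\qquad M=\min\{l\ge1:k_l\ge\bar k\}.$$

Let $V_l\subset\mathcal H$ consist of the functions whose components are polynomials of degree at most $p$ on each of $k_l$ equal intervals. Let $\Pi_l$ be the orthogonal projection onto $V_l$.

Given responses $U_i$ on a block, define $\hat\Sigma U\in V_M$ by requiring that $[v,\hat\Sigma U]$ be the unbiased sample covariance of $v(\boldsymbol X_i)$ and $U_i$ for all $v\in V_M$. A function $u$ is identified with the responses $u(\boldsymbol X_i)$. Using a new block at each occurrence of $\hat\Sigma$, put $v_0=0$ and

$$v_t=v_{t-1}+\omega\Pi_0\hat\Sigma(U-v_{t-1})\quad(1\le t\le N),\qquad\hat AU=v_N+\hat\Sigma(U-v_N).\tag{2.1}$$

This is stochastic gradient descent on $V_0$, followed by one backfitting step in the spirit of Linton (1997). For $U=Y$, the last step uses all observations not assigned elsewhere. There are $n\{1-o(1)\}$ of them.

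For $h\le1/2$, let $I_x=[-x/h,(1-x)/h]$. Let $K^*(u,x)$ be the equivalent kernel of order $p$. It equals $K(u)$ times the polynomial of degree at most $p$ for which $\int_{I_x}u^aK^*(u,x)du=1\{a=0\}$ for $0\le a\le p$. Write $K_h^*(t,x)=h^{-1}K^*((t-x)/h,x)$. For a pilot $\tilde m$ and a probability density $q_{-j}$ on $[0,1]^{d-1}$, define

$$\hat\alpha_j(x)=\int K_h^*(u_j,x)\tilde m(\boldsymbol u)q_{-j}(\boldsymbol u_{-j})d\boldsymbol u,\qquad\hat m_j(x)=\hat\alpha_j(x)-\int\hat\alpha_j\hat f_j.\tag{2.2}$$

For an additive pilot, $\hat m_j$ depends neither on $q_{-j}$ nor on the constant term of $\tilde m$.

In this section $\tilde m=\hat AY$. Put

$$\kappa=\frac{s+\gamma-s/(2s+1)}{s+\gamma+1/2},\qquad T_j(x)=\frac1n\sum_{i=1}^n\frac{K_h^*(X_{ij},x)}{f_j(X_{ij})}\varepsilon_i,$$

$$b_j(x)=\int_0^1K_h^*(t,x)m_j(t)dt-m_j(x),\qquad b_j^c(x)=b_j(x)-Eb_j(X_j).$$

One has $1/2<\kappa<2s/(2s+1)$, and $\kappa=26/35$ when $s=2$ and $\gamma=1$.

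**THEOREM 2.1.** *Assume (A1). Let $d\le n^\delta$ with $\delta<\kappa$, and let $h\asymp n^{-1/(2s+1)}$. For each law in $\mathcal P_d$ there is an event $\mathcal E$, of probability at least $1-n^{-2}$ for large $n$, such that*

$$E\big[\{\hat m_j(x)-m_j(x)-T_j(x)-b_j^c(x)\}^21_{\mathcal E}\big]=o\big(n^{-2s/(2s+1)}\big)$$

*uniformly over $\mathcal P_d$, $j\le d$ and $x\in[0,1]$.*

To describe the limit distribution, let $\sigma_j^2(x)=E(\varepsilon^2|X_j=x)$ and

$$\tilde b_j(x)=m_j^{(s)}(x)\int_{I_x}u^sK^*(u,x)du,\qquad\varsigma_j^2(x)=\frac{\sigma_j^2(x)}{f_j(x)}\int_{I_x}K^*(u,x)^2du.$$

**THEOREM 2.2.** *In the setting of Theorem 2.1, take a sequence of laws in $\mathcal P_d$ along which $E(|\varepsilon|^{2+c}|\boldsymbol X)$ is bounded for some $c>0$, $\sigma_j^2$ is bounded away from zero, and $\sigma_j^2$ and $m_j^{(s)}$ are equicontinuous. Then, for any sequence of points $x\in[0,1]$,*

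$$\hat m_j(x)-m_j(x)=(nh)^{-1/2}\varsigma_j(x)Z_{nj}+\frac{h^s}{s!}\{\tilde b_j(x)-E\tilde b_j(X_j)\}+o_p(h^s),$$

*where $Z_{nj}$ is asymptotically standard normal. For a fixed number of distinct indices $j$ satisfying these conditions, the $Z_{nj}$ are asymptotically independent.*

For $p=1$ the bias is that of Lee's Theorem 2.3. The variance is that of the univariate local polynomial smoother with the other components known. For homoscedastic errors it is no larger than Lee's, because $\int q_{-j}^2/f\,d\boldsymbol x_{-j}\ge1/f_j$.

## 3. MARGINAL INTEGRATION WITH A HIGHER-ORDER SMOOTHER

We now allow any $d$. Put $\theta=1-\gamma/s$, $c_0=0$, and

$$c_J=\max_{1\le i\le J}\frac{i+\sum_{t=1}^{J-i}\theta^t}{s+i\gamma}\quad(J\ge1),\qquad\nu_n=\max\Big\{\frac1n,\Big(\frac dn\Big)^{2s+1}\Big\}.$$

The rate is

$$r_n=\sup_{J\ge0}\Big\{\nu_n\Big(\frac dn\Big)^Jd^{c_J/2}\Big\}^{1/(2+1/s+c_J)}.\tag{3.1}$$

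The $J$th term is at most $r$ exactly when

$$\nu_n(d/n)^J(\sqrt d/r)^{c_J}\le r^{2+1/s}.\tag{3.2}$$

Since $c_J\le J/(s+\gamma)$, it follows that $r_n=n^{-s/(2s+1)}$ for $d\le n^\kappa$. If $d\ge n^\delta$ with $\delta>\kappa$, the term $J=1$ is larger than this by a power of $n$.

Fix $\delta_1<1$ so close to one that the term $J=1$ exceeds a positive power of $n$ whenever $d\ge n^{\delta_1}/2$ and $n$ is large. For $d\le n^{\delta_1}$, (3.2) and $c_J<1/\gamma$ show that the supremum is attained at a bounded $J$.

If $r_n\ge1$ we use the estimator zero. Otherwise $d\le n^{\delta_1}$, and we correct $\hat AY$ as follows. Let $P_l=\Pi_l-\Pi_{l-1}$ for $1\le l<M$, and $P_M=I-\Pi_{M-1}$. Give a word $\boldsymbol l=(l_1,\ldots,l_J)$ with letters in $\{1,\ldots,M\}$ the weight

$$W(\boldsymbol l)=\sqrt d\,k_{l_J}^{-s}\,k_{l_1}^{-\gamma}\prod_{i=2}^J\max(k_{l_{i-1}},k_{l_i})^{-\gamma}.$$

Call a word *admissible* if each of its nonempty initial segments has weight greater than $r_n$. The empty word is admissible.

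Every letter of an admissible word satisfies $k_l<\bar k$, so the letter $M$ does not occur. Since $k_0$ exceeds a positive power of $n$, admissible words have bounded length. Their number is therefore at most a power of $\log n$.

Let $\hat B_1,\hat B_2,\ldots$ be copies of $I-\hat A$ computed from separate blocks. The pilot is

$$\tilde m=\sum_{\boldsymbol l\ \text{admissible}}\hat B_1P_{l_1}\hat B_2P_{l_2}\cdots\hat B_JP_{l_J}\hat AY.\tag{3.3}$$

Estimating the terms of a Neumann series without bias, and keeping only certain combinations of resolution levels, are ideas from the higher-order influence functions of Robins *et al.* (2008). See Kong and Valiant (2018) for a related device in linear models, and Bonvini and Kennedy (2022) for partial means in fixed dimension.

**THEOREM 3.1.** *Assume (A1). For $r_n<1$, let $\hat m_j$ be given by (2.2) and (3.3) with $h=r_n^{1/s}/2$, truncated to $[-L,L]$. For $r_n\ge1$, let $\hat m_j=0$. There is a constant $C$ such that, for all large $n$ and all $d$, $j\le d$ and $x\in[0,1]$,*

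$$\sup_{\mathcal P_d}\big[E\{\hat m_j(x)-m_j(x)\}^2\big]^{1/2}\le C\min\{1,r_n(\log n)^C\}.$$

The next theorem shows that only the logarithm can be improved.

**THEOREM 3.2.** *There are constants $c,C>0$ such that, for all large $n$ and all $d$, $j\le d$ and $x\in[0,1]$,*

$$\mathcal R_n:=\inf_{\hat t}\sup_{\mathcal P_d}\big[E\{\hat t-m_j(x)\}^2\big]^{1/2}\ge c\min\{1,r_n(\log n)^{-C}\}.$$

*The infimum is over all estimators. The bound remains true when $\mu_1=\cdots=\mu_d\equiv1$ and the errors are standard normal.*

The proof compares two mixtures, as in Robins *et al.* (2009) and Kennedy *et al.* (2024). Their arguments factorize over small cells of the sample space. That route is closed here, because each observation meets a perturbation in every coordinate. We instead link $J$ random additive functions in a chain through the design density, and choose the prior so that the posterior is nearly Gaussian. For the effect of a rough design in other problems, see Aronow and Lopatto (2026) and Hou and Li (2026).

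For the smoothness in Lee's local linear theorem, the result takes the following form.

**COROLLARY 3.1.** *Let $s=2$, $\gamma=1$ and $d\asymp n^\delta$. Up to logarithmic factors, $\mathcal R_n$ equals $n^{-e(\delta)}$, where:*

| Range of $\delta$ | $e(\delta)$ | Maximizing $J$ in (3.1) |
|---|---|---|
| $[0,\ 26/35]$ | $2/5$ | 0 |
| $[26/35,\ 4/5]$ | $(12-7\delta)/17$ | 1 |
| $[4/5,\ 44/49]$ | $(36-37\delta)/17$ | 1 |
| $[44/49,\ 68/73]$ | $(28-29\delta)/12$ | 2 |
| $[68/73,\ 128/133]$ | $(128-133\delta)/50$ | 3 |

*For $\delta<26/35$ there is no logarithmic factor. For $\delta>128/133$, $\mathcal R_n$ is bounded away from zero.*

We do not determine the logarithmic factors in the other regimes.

## 4. PROOFS

Throughout, $n$ is large, and $c,C>0$ are constants free of $n,d,j,x$ and the law. We write $a\lesssim b$ for $a\le(\log n)^Cb$.

### 4.1. Preliminary lemmas

In Sections 4.1–4.3, $d\le n^\delta$ for a fixed $\delta<1$. From $s\ge2$ and $\gamma\le1$ one checks that

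$$n^{1/(2s)+c}\le\bar k\le n^{1/(2\gamma+1)-c},\qquad\bar k\le k_M\le2\bar k.\tag{4.1}$$

Let $\mu$ be the product measure with marginal densities $\mu_j$, and put $g_j(t)=\int g(t,\boldsymbol z)d\mu_{-j}(\boldsymbol z)$. Then $f_j=g_j\mu_j$ is $\gamma$-Hölder and lies in $[L^{-2},L^2]$. Let $\mathcal E$ be the event that, for all $j$,

$$\|\hat f_j-f_j\|_\infty\le e_n:=n^{-\gamma/(2\gamma+1)}\log^3n,\qquad\Big|\int m_j\hat f_j\Big|\le n^{-1/2}\log^3n.$$

With bars denoting bin averages, the last integral is a sample mean with expectation $\int(\bar m_j-m_j)(f_j-\bar f_j)=O(n^{-1/2})$. The Bernstein and Hoeffding inequalities give $P(\mathcal E)\ge1-n^{-2}$. Until the end of Section 4.3 we condition on a first block for which $\mathcal E$ holds. By (4.1), $e_n\le k_M^{-\gamma}$.

On $\mathcal H$, the quantities $\|u\|^2$, $\operatorname{Var}_\mu u$ and $\operatorname{Var}u(\boldsymbol X)$ agree up to constant factors. Put

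$$|u|_\circ=\max_j(\sup u_j-\inf u_j),\qquad\|u\|_*=\|u\|+|u|_\circ.$$

We use $\|\cdot\|$ and $\|\cdot\|_*$ also for the corresponding operator norms.

On each interval, $\Pi_l$ is a polynomial least squares fit with weight bounded above and below. Hence $|\Pi_lu|_\circ\le C|u|_\circ$, and every $v\in V_l$ satisfies $|v_j|_\circ\le Ck_l^{1/2}\|v_j\|$. Taylor's theorem then gives

$$|m-\Pi_lm|_\circ\le Ck_l^{-s},\qquad\|m-\Pi_lm\|_*\le C\sqrt d\,k_l^{-s},\qquad\|P_lm\|_*\le C\sqrt d\,k_l^{-s}.\tag{4.2}$$

For the target index $j$ and point $x$, regard

$$w(t)=\Big\{K_h^*(t,x)-\int K_h^*(t,y)\hat f_j(y)dy\Big\}\Big/\hat f_j(t)$$

as a function of the $j$th coordinate. Then $\int w\hat f_j=0$ and $\hat m_j(x)=[w,\tilde m]$. Moreover,

$$\begin{gathered}\|w\|^2\le C/h,\qquad|[w,u]|\le C|u|_\circ,\\ [w,\Pi_Mm]=m_j(x)+b_j^c(x)+O(h^se_n+n^{-1/2}\log^3n).\end{gathered}\tag{4.3}$$

The last relation uses the definition of $\mathcal E$ and $k_M^{-s}\le n^{-1/2}$.

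Define $\Sigma$ on $\mathcal H$ by

$$(\Sigma u)_j(t)=\frac{f_j(t)}{\hat f_j(t)}\{E(u(\boldsymbol X)|X_j=t)-Eu(\boldsymbol X)\},\qquad1\le j\le d.$$

Then $[v,\Sigma u]=\operatorname{Cov}\{v(\boldsymbol X),u(\boldsymbol X)\}$. Thus $\Sigma$ is symmetric, $cI\preceq\Sigma\preceq CI$, and $E\hat\Sigma u=\Pi_M\Sigma u$. Write

$$\Delta=\Sigma-I=\Delta_1+\Delta_2,\qquad(\Delta_1u)_j(t)=E(u_{-j}|X_j=t),\qquad u_{-j}=u-u_j.$$

**LEMMA 4.1.** *We have $\|\Delta_1u\|_*\le C\|u\|$ and $\|\Delta_2\|+\|\Delta_2\|_*\le Ce_n$. For $0\le l\le M$,*

$$\|\Delta(I-\Pi_l)\|_*+\|(I-\Pi_l)\Delta\|_*\le Ck_l^{-\gamma}.$$

*Proof.* With components centered under $\mu$,

$$(\Delta_1u)_j(t)=g_j(t)^{-1}\int u_{-j}(\boldsymbol z)g(t,\boldsymbol z)d\mu_{-j}(\boldsymbol z).\tag{4.4}$$

By Cauchy–Schwarz, this function has supremum norm and $\gamma$-Hölder constant at most $C\|u\|$. Also,

$$\sum_j\operatorname{Cov}\{v_j(X_j),(\Delta_1u)_j(X_j)\}=\sum_{j\ne j'}\operatorname{Cov}\{v_j(X_j),u_{j'}(X_{j'})\}.\tag{4.5}$$

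The right side equals $\operatorname{Cov}(v,u)-\sum_j\operatorname{Cov}(v_j,u_j)$, which is $O(\|u\|\|v\|)$. Taking $v=\Delta_1u$ completes the first bound.

The $j$th component of $\Delta_2u$ is $f_j/\hat f_j-1$ times the $f_j$-centered $j$th component of $u+\Delta_1u$. This gives the second bound.

Let $k=k_l$, and let $\bar g$ be the $\mu$-average of $g$ on each grid cube of side $1/k$. We claim that

$$\|g-\bar g\|_{L_2(\mu)}\le Ck^{-\gamma}.\tag{4.6}$$

The function $\inf_{\boldsymbol y}\{g(\boldsymbol y)+Lk^{1-\gamma}|\boldsymbol x-\boldsymbol y|\}$ is within $Lk^{-\gamma}$ of $g$ and has Lipschitz constant $Lk^{1-\gamma}$. On a cube, normalized $\mu$ is a product of univariate laws with Poincaré constants at most $Ck^{-2}$. The product has the same Poincaré constant, and (4.6) follows. The same argument applies to each section $g(t,\cdot)$.

Suppose first that each $u_j$ has $\mu_j$-mean zero on each grid interval. Subtracting the cube averages of $g(t,\cdot)$ in (4.4) gives $|\Delta_1u|_\circ\le Ck^{-\gamma}\|u\|$. With the $v_j$ centered under $\mu$, the right side of (4.5) equals

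$$\int\Big(\sum_{j\ne j'}v_ju_{j'}\Big)(g-\bar g)d\mu-\sum_{j'}Eu_{j'}\,Ev_{-j'}.$$

The sum inside the integral has $L_2(\mu)$ norm at most $C\|u\|\|v\|$, because terms belonging to different unordered pairs are orthogonal. Furthermore $|Ev_{-j'}|\le C\|v\|$, and for suitable signs

$$\sum_j|Eu_j|=\int\Big(\sum_j\pm u_j\Big)(g-\bar g)d\mu\le Ck^{-\gamma}\|u\|.$$

Hence $\|\Delta_1u\|_*\le Ck^{-\gamma}\|u\|$.

Now suppose $\Pi_lu=0$. We may take each $u_j$ to have $\hat f_j$-mean zero on each grid interval. On such an interval $\mu_j/\hat f_j$ oscillates by at most $C(k^{-\gamma}+e_n)$. So the $\mu_j$-averages of the $u_j$ form an additive function $\bar u$ with $\|\bar u\|\le Ck^{-\gamma}\|u\|$. Apply the preceding paragraph to $u-\bar u$, apply the first bound to $\bar u$, and add $\Delta_2u$. This shows that $\Delta(I-\Pi_l)$ is $O(k^{-\gamma})$ in both operator norms.

By symmetry, $\|(I-\Pi_l)\Delta\|\le Ck^{-\gamma}$. Finally, the Hölder bound for (4.4) and the bound on $\Delta_2$ give $|(I-\Pi_l)\Delta u|_\circ\le Ck^{-\gamma}\|u\|_*$. ∎

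Put $Q=I-\omega\Pi_0\Sigma$ and $B=-\Delta Q^N$. For a nonrandom input $u$ in (2.1), $u-Ev_t=Q^tu$. Since $Ev_N\in V_0$, we obtain

$$E\hat Au=\Pi_M(I-B)u,\qquad E\hat AY=\Pi_M(I-B)m.\tag{4.7}$$

**LEMMA 4.2.** *For $t\le N$ and $1\le l\le M$,*

$$\|Q^t\|\le C,\qquad\|Q^t\|_*\lesssim1,\qquad\|Q^t\Pi_0u\|_*\le Ck_0^{1/2}(1-c\omega)^t\|u\|,$$

$$\|B\Pi_0\|_*\le n^{-5},\qquad\|BP_l\|_*+\|P_lB\|_*\lesssim k_l^{-\gamma}.$$

*Proof.* On $V_0$, the operator $Q$ is symmetric with spectrum in $[0,1-c\omega]$. This gives the third bound. It also gives the fourth, since $N\omega\ge(\log n)^{3/2}$.

For $v\in V_0$ we have $Qv=(1-\omega)v-\omega\Pi_0\Delta v$. By Lemma 4.1,

$$|Qv|_\circ\le(1-\omega+C\omega e_n)|v|_\circ+C\omega\|v\|\le|v|_\circ+C\omega\|v\|.$$

Iterating and summing a geometric series gives $\|Q^t\Pi_0\|_*\le C$. The identity

$$I-Q^t=\omega\sum_{i<t}Q^i\Pi_0\Sigma$$

now yields the first two bounds.

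Since $\Pi_0\Sigma P_l=\Pi_0\Delta P_l$, the same identity yields $\|(I-Q^N)P_l\|_*\lesssim k_l^{-\gamma}$. The last assertion follows from Lemma 4.1, because $BP_l=-\Delta P_l+\Delta(I-Q^N)P_l$ and $P_lB=-P_l\Delta Q^N$. ∎

For a random element $U$ of $\mathcal H$, put $\mathcal V(U)=\sup_{\|v\|\le1}\operatorname{Var}[v,U]$. Let $\tau^2=1+dk_0^{-2s}$. By (4.1), $\tau^2/n\lesssim\nu_n$.

**LEMMA 4.3.** *(a) If $U\in V_l$, $l\le M$, is independent of the blocks used by $\hat A$, then*

$$\mathcal V(U-\hat AU)\lesssim(1+\|EU\|_*^2)/n+(k_l/k_0)\mathcal V(U).$$

*(b) We have $\mathcal V(\hat AY)\lesssim\tau^2/n$. If $dk_0^{-2s}\le n^{-c}$, the iterate $v_N$ for the input $Y$ satisfies $\mathcal V(v_N)\le C\omega/n'$.*

*Proof.* For a function $u$, write $u'=u(\boldsymbol X)-u(\boldsymbol X')$, where $\boldsymbol X'$ is an independent copy of $\boldsymbol X$. Under $\mu\otimes\mu$ the pairs $(u_j',v_j')$ are centered and independent. Expanding the product and using $g\le L$, we get

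$$E(v'^2u'^2)\le L^2\Big\{\sum_jE_{\mu\otimes\mu}(v_j'^2u_j'^2)+3E_{\mu\otimes\mu}v'^2\,E_{\mu\otimes\mu}u'^2\Big\}\le C\|v\|^2\|u\|_*^2.$$

On $V_l$, the functional $\xi\mapsto\xi(\boldsymbol x)-\xi(\boldsymbol x')$ has squared norm at most $Cdk_l$. So a centered random $\xi\in V_l$ satisfies $E\{\xi(\boldsymbol x)-\xi(\boldsymbol x')\}^2\le Cdk_l\mathcal V(\xi)$ for all $\boldsymbol x,\boldsymbol x'$.

A sample covariance from $n_1$ observations is a U-statistic of order two. Its variance is at most $2/n_1$ times the second moment of its kernel. Let $R=u+\xi+\xi_0$, where $u$ is nonrandom and $\xi\in V_l$, $\xi_0\in V_0$ are centered and independent of those observations. It follows that

$$\mathcal V(\hat\Sigma R-\Pi_M\Sigma R)\le\frac C{n_1}\{\|u\|_*^2+dk_l\mathcal V(\xi)+dk_0\mathcal V(\xi_0)\}.\tag{4.8}$$

Adding the errors $\varepsilon_i$ to the responses adds $C/n_1$ to this bound.

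In case (a), put $u=EU$ and $\xi=U-u$. In case (b), put $u=m$ and $\xi=0$. The residual $R_t=u+\xi-v_t$ satisfies

$$R_t=QR_{t-1}-\omega\Pi_0\zeta_t,$$

where $\zeta_t$ is the sampling error at step $t$ and has mean zero given the past. Hence $R_t=Q^tu+Q^t\xi+\xi_t$, where $\xi_0=0$ and $\xi_t=Q\xi_{t-1}-\omega\Pi_0\zeta_t\in V_0$. Note that $Q^t\xi\in V_l$ and $\mathcal V(Q^t\xi)\le C\mathcal V(\xi)$.

Set $z_t=1+\|Q^tu\|_*^2+dk_l\mathcal V(\xi)$. Since $dk_0\le n'$, (4.8) gives

$$\mathcal V(\zeta_{t+1})\le Cz_t/n'+C\mathcal V(\xi_t).$$

As $\omega\to0$, we obtain

$$\mathcal V(\xi_{t+1})\le(1-c\omega)\mathcal V(\xi_t)+C\omega^2z_t/n'.$$

By Lemma 4.2, $z_t\le z+Cn(1-c\omega)^t$ for some $z\ge1$, as follows.

- In case (a), we can take $z\lesssim1+\|u\|_*^2+dk_l\mathcal V(U)$.
- In case (b), splitting $m=\Pi_0m+(m-\Pi_0m)$ shows that we can take $z=1+(\log n)^Cdk_0^{-2s}$.

Solving the recursion gives $\mathcal V(\xi_N)\le C\omega z/n'$, because the transient term is smaller than any power of $1/n$. Finally, the output of $\hat A$ equals $u+\xi-(I-\Pi_M\Sigma)R_N+\zeta_{N+1}$. Its $\mathcal V$ is therefore at most $C\{\mathcal V(\xi)+z/n'\}$. Both assertions follow, since $dk_l/n'\le k_l/k_0$. ∎

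### 4.2. Proofs of Theorems 2.1 and 2.2

Since $\delta<\kappa<2s/(2s+1)$, the definition of $k_0$ gives

$$dk_0^{-2s}\le n^{-c},\qquad\sqrt d\,k_0^{-s-\gamma}\le n^{-s/(2s+1)-c}.$$

Let $\bar w=\Pi_Mw$, and let $\widehat{\operatorname{Cov}}$ be the sample covariance in the last step of (2.1). Then

$$\hat m_j(x)=S+\widehat{\operatorname{Cov}}(\bar w,\varepsilon),\qquad S=[\bar w,v_N]+\widehat{\operatorname{Cov}}(\bar w,m-v_N).$$

By (4.2) and Lemma 4.2, $\|Bm\|_*\lesssim\sqrt d\,k_0^{-s-\gamma}+n^{-4}$. So (4.3) and (4.7) give

$$ES=m_j(x)+b_j^c(x)+o(h^s).$$

Next, $E(S|v_N)=[\bar w,\Sigma m]-[\bar w,\Delta v_N]$. Lemma 4.1 and (4.3) show that $|[\bar w,\Delta v]|\le C(1+e_nh^{-1/2})\|v\|$. By Lemma 4.3(b),

$$\operatorname{Var}E(S|v_N)\le C(1+e_n^2/h)/n'=o\{(nh)^{-1}\}.$$

By (4.8) with $n_1\ge n/2$,

$$E\operatorname{Var}(S|v_N)\le\frac C{nh}\{\|Q^Nm\|_*^2+dk_0\mathcal V(v_N)\}\le\frac C{nh}\{o(1)+C\omega\}=o\{(nh)^{-1}\}.$$

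It remains to treat the noise term. Put $w_0=K_h^*(\cdot,x)/f_j$. In $L_2[0,1]$, the distance from $w$ to $w_0$ is at most $C(1+e_nh^{-1/2})$. The distance from $w_0$ to its piecewise polynomial projection is at most $Ch^{-1/2}\{(k_Mh)^{-1}+k_M^{-\gamma}\}$. Both are $o(h^{-1/2})$.

The errors are conditionally uncorrelated, $Ew_0(X_j)=1$, and the last step uses $n\{1-o(1)\}$ observations. Hence $\widehat{\operatorname{Cov}}(\bar w,\varepsilon)$ differs by $o\{(nh)^{-1/2}\}$, in root mean square, from the part of $T_j(x)$ formed by those observations. The rest of $T_j(x)$ has unconditional variance $o\{(nh)^{-1}\}$. This proves Theorem 2.1.

For Theorem 2.2, Taylor's theorem gives $b_j=h^s\tilde b_j/s!+o(h^s)$ uniformly on $[0,1]$. A change of variables gives $nh\operatorname{Var}T_j(x)=\varsigma_j^2(x)+o(1)$. The Lyapunov ratio is $O\{(nh)^{-c/2}\}$. The bivariate design densities are bounded, so $\operatorname{Cov}\{T_j(x),T_{j'}(x')\}=O(1/n)$ for $j\ne j'$. The Cramér–Wold device completes the proof. ∎

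### 4.3. Proof of Theorem 3.1

The constants $c_J$ come from a linear program, which governs the lower bound as well.

**LEMMA 4.4.** *Let $u\ge0$. The maximum of $y_1+\cdots+y_J$ over nonnegative sequences satisfying*

$$sy_i+\gamma\Big\{y_1+\sum_{t=2}^i\max(y_{t-1},y_t)\Big\}\le u\qquad(1\le i\le J)\tag{4.9}$$

*equals $c_Ju$. It is attained by a nonincreasing sequence.*

*Proof.* Put $z_i=u/(s+i\gamma)$. Consider the sequence consisting of $i$ copies of $z_i$ followed by $\theta z_i,\theta^2z_i,\ldots$. It satisfies (4.9), with equality from index $i$ onward. Let $\Lambda_i$ be the sum of its first $J$ terms. Then $\max_i\Lambda_i=c_Ju$.

Conversely, let $y$ be feasible, and let $y^*$ be its nonincreasing rearrangement, with partial sums $S_i$. Fix $i$, and let $t$ be the last position in $y$ occupied by one of $y_1^*,\ldots,y_i^*$. At index $t$, the expression in braces in (4.9) equals

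$$\sum_{a\le t}y_a+\sum_{a=2}^t(y_{a-1}-y_a)_+\ge S_i+y_1^*-y_t.$$

Since $y_t\ge y_i^*$ and $s>\gamma$, we get $sy_i^*+\gamma(y_1^*+S_{i-1})\le u$. With $z=y_1^*$, this gives

$$z\le z_1,\qquad S_i\le iz,\qquad S_i\le\theta S_{i-1}+(u-\gamma z)/s.$$

Starting from $S_i\le iz$ and iterating the last inequality, we obtain $S_J\le F_i(z)$ for an affine function $F_i$. The equalities in the first paragraph show that $F_i(z_i)=\Lambda_i$ and, for $i<J$, $F_i(z_{i+1})=\Lambda_{i+1}$. Thus $S_J\le c_Ju$ if $z\in[z_{i+1},z_i]$ for some $i<J$. If $z\le z_J$, then $S_J\le Jz_J=\Lambda_J$. ∎

Since $|m_j|\le L$, only the case $r_n<1$ needs proof. Truncation cannot increase the error, and $\mathcal E^c$ contributes $O(n^{-2})$ to the mean squared error.

*Bias.* Write $D_{\boldsymbol l}=BP_{l_1}\cdots BP_{l_J}$, with $D_\emptyset=I$. By independence and (4.7),

$$E\tilde m=\Pi_M\sum_{\boldsymbol l\ \text{admissible}}D_{\boldsymbol l}(I-B)m.$$

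Since $I=\Pi_0+P_1+\cdots+P_M$, we have

$$D_{\boldsymbol l}(I-B)=D_{\boldsymbol l}-\sum_{l=1}^MD_{(\boldsymbol l,l)}-D_{\boldsymbol l}B\Pi_0.$$

Let $\partial$ be the set of inadmissible words obtained by appending one letter to an admissible word. The sum telescopes to

$$E\tilde m=\Pi_M\Big\{m-\sum_{\boldsymbol l\in\partial}D_{\boldsymbol l}m-\sum_{\boldsymbol l\ \text{admissible}}D_{\boldsymbol l}B\Pi_0m\Big\}.$$

For $\boldsymbol l\in\partial$, Lemma 4.2 and (4.2) give

$$\|D_{\boldsymbol l}m\|_*\le\|BP_{l_1}\|_*\prod_{i=2}^J\|P_{l_{i-1}}BP_{l_i}\|_*\,\|P_{l_J}m\|_*\lesssim W(\boldsymbol l)\le r_n.$$

The terms containing $B\Pi_0$ are $O(n^{-4})$, and there are $\lesssim1$ terms in all. By (4.3) and $|b_j^c|\le Ch^s$, the bias is $\lesssim r_n$.

*Variance.* Evaluate a term of (3.3) from right to left. The input to $\hat B_J$ has mean $P_{l_J}(I-B)m$, whose $*$-norm is $\lesssim\tau$. The same bound holds for the mean of each later input, because $\|B\|_*\lesssim1$. Repeated use of Lemma 4.3 therefore bounds $\mathcal V$ of the term, up to logarithms, by

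$$\nu_n\prod_{i=1}^J(k_{l_i}/k_0).$$

If $J\ge1$, then $2k_0<\bar k$, so $k_0=\lfloor n'/d\rfloor$. Admissibility means that $y_i=\log k_{l_i}$ satisfies (4.9) with $u=\log(\sqrt d/r_n)$. Lemma 4.4 and (3.2) now give

$$\mathcal V(\tilde m)\lesssim\sup_J\nu_n(d/n)^J(\sqrt d/r_n)^{c_J}\le r_n^{2+1/s}.$$

Hence $\operatorname{Var}[w,\tilde m]\le Ch^{-1}\mathcal V(\tilde m)\lesssim r_n^2$. ∎

### 4.4. Proof of Theorem 3.2

Take $j=1$ and standard normal errors. Choose a smooth even function $\chi$ with values in $[0,1]$, supported in $[-1,1]$ and equal to one near zero, such that $\sum_{\iota\in\mathbb Z}\chi^2(t-\iota)=1$. For $\eta\le1/8$, put $\psi(t)=\chi((t-x)/\eta)$.

Under any design density bounded by 2, $E\psi(X_1)\le1/2$. So if the first component is $\pm\rho\psi$ up to a constant, then $\pm m_1(x)\ge\rho/2$. It therefore suffices to construct two mixtures of such laws, with opposite signs, whose total variation distance is at most $1/2$. This gives $\mathcal R_n\ge c\rho$.

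For $d<n^\kappa$, take the uniform design and $m=\pm\rho\psi$, with $\eta=n^{-1/(2s+1)}$ and $\rho=c\eta^s$. The Kullback–Leibler divergence is at most $4n\rho^2\eta$, which settles this case.

The risk $\mathcal R_n$ is nondecreasing in $d$, since independent uniform predictors can be appended. By the choice of $\delta_1$, we may thus assume $n^\kappa\le d\le n^{\delta_1}$.

**Step 1: parameters.** Put $\lambda=\log n$ and $r=\min(r_n,\sqrt d)$. Then $r\ge\max\{n^{-1/2},(d/n)^s\}$, and for some bounded $J$,

$$r^{2+1/s}\le\nu_n(d/n)^J(\sqrt d/r)^{c_J}.$$

Take the maximizer $y_1\ge\cdots\ge y_J$ of Lemma 4.4 with $u=\log(\sqrt d/r)$. Discard the terms with $e^{y_l}<n/d$, and let $J$ now denote the number that remain. For this proof, redefine

$$k_0=\lceil\lambda^4n/d\rceil,\qquad k_l=\lceil\lambda^4e^{y_l}\rceil\quad(1\le l\le J).$$

Then $k_0\le k_J\le\cdots\le k_1$, and all these numbers are at most $\sqrt n$. Put $a_1=\lambda^{-6}k_1^{-\gamma}$ and $a_l=\lambda^{-6}k_{l-1}^{-\gamma}$ for $2\le l\le J$. By construction and (4.9),

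$$r^{2+1/s}\le\nu_n\prod_{l=1}^J\frac{dk_l}n,\qquad\frac{k_l^s}{a_1\cdots a_l}\lesssim\frac{\sqrt d}r\quad(1\le l\le J).\tag{4.10}$$

Set

$$\eta=\min(1,r^{1/s})/8,\qquad\rho=\min(r\lambda^{-C_*},c_*),$$

with $C_*$ large and $c_*$ small. The logarithmic powers hidden in $\lesssim$ will not depend on $C_*$. Note that $1/\eta\le k_0$.

**Step 2: the laws.** The Fourier transform $\hat\chi$ is real, is positive at zero, and satisfies $\int t^2\hat\chi(t)dt=0$ because $\chi''(0)=0$. So it has a zero $t_0$. Both $\chi(t)\cos(t_0t)$ and $\chi(t)\sin(t_0t)$ then integrate to zero.

From $x_2,\ldots,x_d$ take disjoint groups, numbered $0,\ldots,J$, of $D=\lfloor(d-1)/(J+1)\rfloor$ coordinates each. For each coordinate $z$ in group $l$, evaluate the two functions above at $k_lz-\iota$, $0\le\iota<k_l$, with the argument taken modulo $k_l$. Collect all these values, divided by $\sqrt D$, in a vector $\phi_l(\boldsymbol x)$. Its entries are smooth and integrate to zero, and $|\phi_l(\boldsymbol x)|=1$.

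For $\xi=(\xi_0,\ldots,\xi_J)$ with $|\xi|_\infty\le\lambda$, let $S_l=\xi_l^T\phi_l$ and $\boldsymbol S=(S_1,\ldots,S_J)^T$. Each coordinate contributes at most $C\lambda D^{-1/2}$ to $S_l$, and $|\nabla S_l|\le C\lambda k_l$.

Let $\Gamma$ be the symmetric tridiagonal $J\times J$ matrix with unit diagonal and $\Gamma_{l-1,l}=a_l$. Put $\Omega=\Gamma^{-1}-I=-(\Gamma-I)\Gamma^{-1}$. The $l$th row of $\Gamma-I$ is $O(\lambda^{-6}k_l^{-\gamma})$, and $\Omega$ is symmetric. Hence

$$|\Omega_{ll'}|\le C\lambda^{-6}\max(k_l,k_{l'})^{-\gamma}.$$

Let $F$ be smooth, with $F(t)=t$ for $|t|\le\lambda^2$, $|F|\le2\lambda^2$ and $|F'|,|F''|\le1$. We apply it coordinatewise. With $\boldsymbol e_l$ the $l$th unit vector, define

$$H_\xi=a_1\psi(x_1)\boldsymbol e_1^T\Gamma^{-1}F(\boldsymbol S)-\tfrac12F(\boldsymbol S)^T\Omega F(\boldsymbol S),\qquad Z(\xi)=\int e^{H_\xi},\qquad f_\xi=e^{H_\xi}/Z(\xi).$$

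Each scalar term of $H_\xi$ has supremum norm at most $C\lambda^{-2}k^{-\gamma}$ and Lipschitz constant at most $C\lambda^{-2}k^{1-\gamma}$. Here $k=k_1$ for the terms containing $\psi$, and $k=\max(k_l,k_{l'})$ for the others. Thus $H_\xi$ has supremum norm and $\gamma$-Hölder constant $O(\lambda^{-2})$. So $f_\xi\le2$, and (A2) holds with $\mu_j\equiv1$.

Let $\beta=b\Gamma^{-1}\boldsymbol e_J$, with the scalar $b$ chosen so that $a_1\beta_1=\rho$. Cramer's rule gives $|(\Gamma^{-1})_{lJ}|=a_{l+1}\cdots a_J\{1+o(1)\}$. Therefore

$$|\beta_l|\le\frac{2\rho}{a_1\cdots a_l},\qquad|b|\le\frac{2\rho}{a_1\cdots a_J}.\tag{4.11}$$

Put $\beta_0=\lambda^{-2}\sqrt d\,k_0^{-s}$ and

$$m_\xi=-\rho\psi(x_1)+\beta_0S_0+\beta^T\boldsymbol S.$$

If $J=0$, read $f_\xi\equiv1$ and omit the last term.

The derivatives of a component in group $l$ are bounded by $C|\beta_l|\lambda k_l^s/\sqrt D$. This is $o(1)$ for $l=0$, and it is $\lesssim\rho/r$ for $l\ge1$ by (4.10) and (4.11). The derivatives of $\rho\psi$ are bounded by $C\rho\eta^{-s}$. So, after the components are centered, both $(f_\xi,m_\xi)$ and $(f_\xi,-m_\xi)$ belong to $\mathcal P_d$.

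We mix each of these two families over the prior density

$$\pi(\xi)\propto1\{|\xi|_\infty\le\lambda\}\,Z(\xi)^ne^{-|\xi|^2/2}.$$

The design $\mathbb X=(\boldsymbol X_1,\ldots,\boldsymbol X_n)$ has the same law under the two mixtures. The factor $Z(\xi)^n$ cancels the normalization of the design likelihood.

**Step 3: typical values.** Let $G_l$ be the $n\times n$ Gram matrix of the vectors $\phi_l(\boldsymbol X_i)$, and let $\boldsymbol\psi=(\psi(X_{i1}))_{i\le n}$. Put $\epsilon_l=\lambda\{n/(dk_l)\}^{1/2}\le1/\lambda$. We claim that, with probability tending to one under the joint law of $(\xi,\mathbb X)$,

$$|\xi|_\infty\le\lambda/2,\qquad\max_{i,l}|S_l(\boldsymbol X_i)|\le\lambda^2/2,\tag{4.12}$$

$$|\boldsymbol\psi|^2\le8n\eta,\qquad\|G_l-I\|\le\epsilon_l\quad(0\le l\le J).\tag{4.13}$$

Consider an entry of $\xi_l$ attached to the coordinate $z$. The derivative of $Z$ in that entry is the integral of the corresponding entry of $\phi_l$ times $\partial e^{H_\xi}/\partial S_l$. The latter function is $1$-Lipschitz in $S_l$. If the contribution of $z$ is deleted from $S_l$, the integral vanishes. The entry of $\phi_l$ has $L_1$ norm at most $2/(k_l\sqrt D)$. Hence the derivative of $n\log Z$ is at most $Cn\lambda/(Dk_l)\le1$ in absolute value.

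Given the other entries, this entry therefore has a density on $[-\lambda,\lambda]$ proportional to $e^{-t^2/2+\ell(t)}$, with $\ell$ a $1$-Lipschitz function. Its absolute value exceeds $\lambda/2$ with probability at most $Ce^{-c\lambda^2}$. A union bound proves the first part of (4.12).

The second part follows, given $\xi$, from Hoeffding's inequality under the uniform law and from $f_\xi\le2$. The bound on $|\boldsymbol\psi|$ is a binomial tail bound.

For the Gram matrices, condition on $\xi$. By rejection sampling, $\mathbb X$ is a subsample of $4n$ independent uniform points, except with probability $e^{-cn}$. Passing to a principal submatrix does not increase the norm, so it suffices to treat those uniform points.

For them, $G_l-I=D^{-1}\sum_zE_z$, with independent centered matrices $E_z$ indexed by the coordinates of group $l$. Each $E_z$ has zero diagonal. Its other entries are values of a kernel that is bounded by one, integrates to zero in each argument, and vanishes at circular distances above $2/k_l$. Therefore $E(E_z^2)$ is diagonal with norm at most $16n/k_l$. Bounding row sums gives $\|E_z\|\le32n/k_l$, except with probability $4ne^{-c\sqrt n}$.

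We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent centered symmetric $q\times q$ matrices $A_z$ with $\|A_z\|\le R$ and $\|\sum EA_z^2\|\le\sigma^2$, it states that

$$P\Big(\Big\|\sum A_z\Big\|\ge t\Big)\le2q\exp\{-t^2/(2\sigma^2+2Rt/3)\}.$$

Apply it with $t=D\epsilon_l/2$ to the matrices $E_z1\{\|E_z\|\le32n/k_l\}$, after subtracting their exponentially small means. The resulting probability is at most $8ne^{-c\lambda^2}$. This proves (4.13).

**Step 4: the posterior is nearly Gaussian.** Let

$$\mathcal C=\{\xi:|\xi|_\infty\le\lambda,\ \max_{i,l}|S_l(\boldsymbol X_i)|\le\lambda^2\}.$$

On $\mathcal C$, the density of $\xi$ given $\mathbb X$ is proportional to

$$\exp\Big[-\tfrac12|\xi|^2+\sum_i\big\{a_1\psi(X_{i1})\boldsymbol e_1^T\Gamma^{-1}\boldsymbol S(\boldsymbol X_i)-\tfrac12\boldsymbol S(\boldsymbol X_i)^T\Omega\boldsymbol S(\boldsymbol X_i)\big\}\Big].\tag{4.14}$$

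Under (4.13), this expression defines on the whole space a Gaussian law $\mathcal N$ whose precision matrix is $I+o(1)$ in operator norm.

By Step 3, outside a set of designs of probability $o(1)$, (4.13) holds and the posterior mass of $\frac12\mathcal C$ is $1-o(1)$. Fix such a design. Then $\mathcal N(\mathcal C)\le2\mathcal N(\frac12\mathcal C)$.

The Gaussian isoperimetric inequality (Borell, 1975) states that the $t$-neighborhood of a set of standard Gaussian measure $\Phi(y)$ has measure at least $\Phi(y+t)$. Here $\Phi$ is the normal distribution function. Since $|\phi_l|=1$, the set $\mathcal C$ contains the $\lambda/2$-neighborhood of $\frac12\mathcal C$. Writing $\mathcal N(\frac12\mathcal C)=\Phi(y)$, we get

$$\Phi(y+\lambda/4)\le\mathcal N(\mathcal C)\le2\Phi(y).$$

The ratio $\Phi(y+\lambda/4)/\Phi(y)$ decreases in $y$ and exceeds 2 at $y=-1$. Hence $y>-1$, and $\mathcal N(\mathcal C)\to1$.

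The posterior and $\mathcal N$ are proportional on $\mathcal C$, and both give it mass $1-o(1)$. Their total variation distance is therefore $o(1)$.

**Step 5: cancellation along the chain.** Let $\boldsymbol s_l\in\mathbb R^n$ and $\bar{\boldsymbol m}\in\mathbb R^n$ be the means under $\mathcal N$ of $(S_l(\boldsymbol X_i))_i$ and $(m_\xi(\boldsymbol X_i))_i$. Under $\mathcal N$, the vector $\xi_0$ is standard normal and independent of the rest, so $\boldsymbol s_0=0$.

Suppose $J\ge1$. Under the standard Gaussian law, the vectors $(S_l(\boldsymbol X_i))_i$ are independent with covariances $G_l$. Completing the square in (4.14) gives

$$G_l^{-1}\boldsymbol s_l+\sum_{l'}\Omega_{ll'}\boldsymbol s_{l'}=a_1(\Gamma^{-1})_{l1}\boldsymbol\psi\qquad(1\le l\le J).$$

Put $\boldsymbol t_l=(G_l^{-1}-I)\boldsymbol s_l$. Multiplying the system by $\Gamma$ yields

$$\boldsymbol s_l+\sum_{l'}\Gamma_{ll'}\boldsymbol t_{l'}=a_11\{l=1\}\boldsymbol\psi.\tag{4.15}$$

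Now $\boldsymbol t_l=(I-G_l)(\boldsymbol s_l+\boldsymbol t_l)$. With $\boldsymbol t_0=-\boldsymbol\psi$ and $a_{J+1}\boldsymbol t_{J+1}=0$, (4.15) therefore implies

$$\boldsymbol t_l=(G_l-I)(a_l\boldsymbol t_{l-1}+a_{l+1}\boldsymbol t_{l+1}).$$

Backward induction from $l=J$ gives $|\boldsymbol t_l|\le2\epsilon_la_l|\boldsymbol t_{l-1}|$.

Multiply (4.15) by $\beta_l$ and sum over $1\le l\le J$. Since $\Gamma\beta=b\boldsymbol e_J$ and $a_1\beta_1=\rho$, we find

$$\bar{\boldsymbol m}=\sum_{l=1}^J\beta_l\boldsymbol s_l-\rho\boldsymbol\psi=-b\boldsymbol t_J.$$

By (4.11) and (4.13),

$$|\bar{\boldsymbol m}|^2\le C\rho^2n\eta\prod_{l=1}^J\epsilon_l^2.\tag{4.16}$$

For $J=0$ we have $\bar{\boldsymbol m}=-\rho\boldsymbol\psi$, and (4.16) holds as well.

**Step 6: conclusion.** When $\xi\sim\mathcal N$, the two laws of the response vector are Gaussian with means $\pm\bar{\boldsymbol m}$. Their common covariance is at least $I+\beta_0^2G_0\succeq(1+\beta_0^2/2)I$, and $n\nu_n\lesssim1+\beta_0^2$. By (4.10), (4.16) and $\eta\le r^{1/s}$, their squared total variation distance is at most

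$$\frac{|\bar{\boldsymbol m}|^2}{1+\beta_0^2/2}\lesssim\frac{\rho^2\eta}{\nu_n}\prod_{l=1}^J\frac n{dk_l}\le\frac{\rho^2}{r^2}\le\lambda^{-2C_*}.$$

This tends to zero for large $C_*$. Together with Step 4, it shows that the two mixtures are at total variation distance $o(1)$. Hence $\mathcal R_n\ge c\rho$. Since $\sqrt d\,\lambda^{-C_*}\to\infty$, we have $\rho=\min(r_n\lambda^{-C_*},c_*)$, and the theorem follows. ∎

### 4.5. Proof of Corollary 3.1

Here $c_1,\ldots,c_5$ equal $1/3,\ 1/2,\ 5/8,\ 7/10,\ 3/4$, and $c_J\le J/(J+1)$ for all $J$. Hence $c_J-c_3\le5(J-3)/64$ for $J\ge4$.

For $\delta<1$, put $z=(\delta/2+e)/(1-\delta)$. By (3.2), the exponent $e$ of $r_n$ is the unique solution of

$$\tfrac52e+(1-\delta)\max_J(c_Jz-J)=\min\{1,5(1-\delta)\}.$$

The maximum is attained at $J=0,1,2,3$ for $z$ in $[0,3]$, $[3,6]$, $[6,8]$ and $[8,64/5]$, respectively. Solving on each interval gives the table, and $z=64/5$ corresponds to $\delta=128/133$ and $e=0$.

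For larger $\delta$, the term $J=3$ in (3.1) grows like a power of $n$, so Theorem 3.2 gives $\mathcal R_n\ge c$. For $\delta<26/35$, Theorem 2.1 applied to the truncated estimator, together with the two-point bound in Section 4.4, gives $\mathcal R_n\asymp n^{-2/5}$. ∎

## REFERENCES

ARONOW, P. M. AND LOPATTO, P. (2026). "Nearly-minimax variance estimation under rough random design", arXiv:2607.13170.

BONVINI, M. AND KENNEDY, E. H. (2022). "Fast convergence rates for dose-response estimation", arXiv:2207.11825.

BORELL, C. (1975). "The Brunn–Minkowski inequality in Gauss space", *Inventiones Mathematicae*, **30**, 207–216.

FAN, J., HÄRDLE, W. AND MAMMEN, E. (1998). "Direct estimation of low-dimensional components in additive models", *The Annals of Statistics*, **26**, 943–971.

FERRERE, B., GAMBOA, F. AND LOUBES, J.-M. (2026). "Minimax additive regression under unknown dependent designs", arXiv:2609.39212.

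GREGORY, K., MAMMEN, E. AND WAHL, M. (2021). "Statistical inference in sparse high-dimensional additive models", *The Annals of Statistics*, **49**, 1514–1536.

HENGARTNER, N. W. AND SPERLICH, S. (2005). "Rate optimal estimation with the integration method in the presence of many covariates", *Journal of Multivariate Analysis*, **95**, 246–272.

HOROWITZ, J., KLEMELÄ, J. AND MAMMEN, E. (2006). "Optimal estimation in additive regression models", *Bernoulli*, **12**, 271–298.

HOROWITZ, J. L. AND MAMMEN, E. (2004). "Nonparametric estimation of an additive model with a link function", *The Annals of Statistics*, **32**, 2412–2443.

HOU, Y. AND LI, Z. (2026). "Minimax rates for pointwise CATE estimation: the role of design smoothness", arXiv:2610.18623.

KENNEDY, E. H., BALAKRISHNAN, S., ROBINS, J. M. AND WASSERMAN, L. (2024). "Minimax rates for heterogeneous causal effect estimation", *The Annals of Statistics*, **52**, 793–816.

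KONG, W. AND VALIANT, G. (2018). "Estimating learnability in the sublinear data regime", *Advances in Neural Information Processing Systems*, **31**.

LEE, Y. K. (2004). "On marginal integration method in nonparametric regression", *Journal of the Korean Statistical Society*, **33**, 435–447.

LINTON, O. B. (1997). "Efficient estimation of additive nonparametric regression models", *Biometrika*, **84**, 469–473.

LINTON, O. B. AND NIELSEN, J. P. (1995). "A kernel method of estimating structured nonparametric regression based on marginal integration", *Biometrika*, **82**, 93–100.

MAMMEN, E., LINTON, O. AND NIELSEN, J. (1999). "The existence and asymptotic properties of a backfitting projection algorithm under weak conditions", *The Annals of Statistics*, **27**, 1443–1490.

ROBINS, J., LI, L., TCHETGEN, E. AND VAN DER VAART, A. (2008). "Higher order influence functions and minimax estimation of nonlinear functionals", *IMS Collections*, **2**, 335–421.

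ROBINS, J., TCHETGEN TCHETGEN, E., LI, L. AND VAN DER VAART, A. (2009). "Semiparametric minimax rates", *Electronic Journal of Statistics*, **3**, 1305–1321.

TROPP, J. A. (2012). "User-friendly tail bounds for sums of random matrices", *Foundations of Computational Mathematics*, **12**, 389–434.

WAHL, M. (2014). "A theory of nonparametric regression in the presence of complex nuisance components", arXiv:1403.1088.
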